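# A Sharp Tolerance Threshold for Minimax Problems on Compact Sets Given by Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the minimization of $\varphi=\max_{1\le i\le N}f_i$ on a compact subset $\Omega$ of the unit ball of $E_n$. The $f_i$ are known and have Lipschitz gradients of norm at most 1, while $\Omega$ is accessible through exact Euclidean projections. The task is to come within distance $\delta$ of a point at which no admissible direction decreases $\varphi$ at a rate greater than $\epsilon$. We show that
$$\theta=(1+e^2)^{-1/2}=0.3452\ldots$$
is the threshold for this task. If $\epsilon>\theta$, a deterministic method needs a number of projections independent of $n$ and $N$. If $\epsilon<\theta$, then for suitable fixed $N$ and $\delta$ every randomized method needs a number exponential in $n$, even for linear $f_i$ and sets with continuously differentiable boundary. For $N=2$ the threshold is exactly $1/3$.

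---

Demjanov [1, Sections 4 and 6] gave a necessary condition for a minimum of
$$\varphi(x)=\max_{1\le i\le N}f_i(x)$$
on a compact set $\Omega$ that need be neither convex nor connected. He proposed to approach points satisfying it by choosing a direction from the nearly active gradients and returning to $\Omega$ by a nearest-point computation. We ask how accurately his condition can be met with a number of projections onto $\Omega$ that does not depend on the dimension.

For $N=1$ any accuracy is attainable. Projected gradient descent accumulates at stationary points on every closed set [2, 3], and its analysis does not involve the dimension. An extension to nonsmooth objectives [4] rests on a quadratic upper estimate that a maximum generally lacks.

For $N\ge2$, with gradients normalized to length at most 1, the limit of attainable accuracy turns out to be a positive constant. It equals $1/3$ for two functions and tends to $(1+e^2)^{-1/2}$ as $N\to\infty$. The methods are given in Sections 2–3 and the matching lower bound in Sections 4–5.

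The closest lower bound is that of Kornowski and Shamir [5]. They show that approaching an approximately stationary point of a nonconvex Lipschitz function takes exponentially many local queries, for sufficiently small constant tolerances. For Goldstein stationarity and deterministic local methods, Ding and Yuan [6] prove hardness below the tolerance $1/3$ and a dimension-free bound above $1/\sqrt2$. In both papers the objective is unknown and the oracle is local. In our lower bound the objective is known, convex and piecewise linear, and each query solves a global minimization problem over $\Omega$.

## 1. Notation

Throughout, $\Omega$ is a nonempty compact subset of the unit ball of $E_n$ (up to a rescaling in Sections 4–5), and
$$\|\nabla f_i(x)\|\le1,\qquad \|\nabla f_i(x)-\nabla f_i(x')\|\le L\|x-x'\|\qquad(x,x'\in E_n).\tag{1.1}$$
Put $R(y,\tau)=\{i\mid \varphi(y)-f_i(y)\le\tau\}$ and $R(y)=R(y,0)$. By [1, Section 1],
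$$\varphi'(y;g)\equiv\lim_{\alpha\to+0,\ g'\to g}\frac{\varphi(y+\alpha g')-\varphi(y)}{\alpha}=\max_{i\in R(y)}(\nabla f_i(y),g).\tag{1.2}$$

A vector $g$ is *admissible* at $y\in\Omega$ if $y+\alpha_sg_s\in\Omega$ for some sequences $\alpha_s\to+0$ and $g_s\to g$. These vectors form the Bouligand tangent cone $M_y$. The necessary condition of [1, Theorem 4] is $\psi(y)=0$, where
$$\psi(y)=\min_{g\in M_y,\ \|g\|\le1}\varphi'(y;g).$$
We call $y\in\Omega$ *$\epsilon$-stationary* if $\psi(y)\ge-\epsilon$. A point at distance at most $\delta$ from an $\epsilon$-stationary point is an *$(\epsilon,\delta)$-solution*. We always assume $0<\epsilon\le1$ and $\delta>0$.

Let $P(z)$ be the set of points of $\Omega$ nearest to $z$. A method knows the $f_i$ and learns about $\Omega$ only through queries, of which we use two kinds.

- A *projection* returns one arbitrary element of $P(z)$ for a chosen $z$.
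- A *line query* returns, for every $z$ on a chosen straight line, the whole set $P(z)$ and the germ of $\Omega$ at each point of $P(z)$.

Two sets have the same germ at a point if they coincide in some neighborhood of it. A line query thus supplies cones of admissible directions and permits exact searches along rays and projected rays. Our methods use only projections, while the lower bound allows line queries. A randomized method is a random choice of a deterministic one.

Finally, put
$$\theta=(1+e^2)^{-1/2},\qquad \theta_m=\left[1+\Big(\frac m{m-1}\Big)^{2m-1}\right]^{-1/2}\quad(m\ge2).$$
Then $\theta_2=1/3$, $\theta_3=0.3411\ldots$, and $\theta_m\to\theta$.

## 2. Two Inequalities

The first inequality provides a stopping test. Its proof begins with the penalty argument familiar from Ekeland's principle [7].

**Lemma 1.** *Suppose $y\in\Omega$ is not an $(\epsilon,\delta)$-solution. Let $0<\lambda\le\delta$ and $L\lambda\le\eta$. Let $f$ be a convex combination of the $f_i$ with $f(y)\ge\varphi(y)-2\eta\lambda$, and put $c=\nabla f(y)$, $z=y-\lambda c$. Then*
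$$\operatorname{dist}(z,\Omega)^2\le\lambda^2(\|c\|^2-\epsilon^2+5\eta).$$

*Proof.* Let $w$ minimize $\varphi(x)+\epsilon\|x-y\|$ over the points $x\in\Omega$ with $\|x-y\|\le\epsilon\lambda$. If $\|w-y\|<\epsilon\lambda$, then (1.2) gives $\varphi'(w;g)\ge-\epsilon\|g\|$ for all $g\in M_w$. This would make $y$ an $(\epsilon,\delta)$-solution.

Hence $\|w-y\|=\epsilon\lambda$ and $f(w)\le\varphi(w)\le\varphi(y)-\epsilon^2\lambda$. Consequently
$$(c,w-y)\le f(w)-f(y)+\tfrac12L\lambda^2\le(-\epsilon^2+\tfrac52\eta)\lambda .$$
Substitute this in $\|w-z\|^2=\epsilon^2\lambda^2+2\lambda(c,w-y)+\lambda^2\|c\|^2$. ∎

A projection may increase $\varphi$ by more than the preceding step decreased it. The second inequality controls the combined effect of many steps and projections. It is the source of the number $\theta$.

**Lemma 2.** *Let $y_1,\dots,y_{s+1}\in E_n$, and for $k\le s$ let $z_k=y_k-\lambda_kc_k$, where $\lambda_k>0$ and $\theta\le\|c_k\|\le1$. Put $X=\{y_1,z_1,\dots,z_s\}$. Suppose there are affine functions $l_k$ with gradients $c_k$, and numbers $r_k\ge0$, such that*
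$$l_k\le\varphi\ \text{ on }X,\qquad l_k(z_k)\ge\varphi(z_k)-r_k .$$
*Then*
$$\sum_{k=1}^s\Big[\lambda_k\sqrt{\|c_k\|^2-\theta^2}-\|y_{k+1}-z_k\|\Big]\le\frac1{2\theta}\Big[\varphi(y_1)-\min_X\varphi+\sum_{k=1}^sr_k\Big].\tag{2.1}$$

*Proof.* Note that $\sqrt{1-\theta^2}=e\theta$. Put $A=1/(2\theta)$ and
$$M(t)=\max_{0\le K\le e\theta}\,[K-t(K^2+\theta^2)],\qquad 0\le t\le A .$$
This function equals $e\theta-t$ on $[0,A/e]$ and $1/(4t)-t\theta^2$ on $[A/e,A]$. It is nonnegative, and
$$\int_0^AM(t)\,dt=\Big(\frac12-\frac1{8e^2\theta^2}\Big)+\Big(\frac14-\frac18+\frac1{8e^2}\Big)=\frac12 .\tag{2.2}$$

Consider step functions $t\mapsto l^t$ on $[0,A)$ whose values are affine functions not exceeding $\varphi$ on $X$. Write $u(t)=\nabla l^t$ and $U(t)=\int_t^Au(t')\,dt'$. Call such a step function a *profile* if
$$(U(t),u(t))\le M(t)\qquad(0\le t<A).\tag{2.3}$$
To a profile we attach the affine function $\Lambda(x)=\int_0^Al^t(x)\,dt$. Its gradient is $U(0)$, and by (2.2),
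$$\|U(0)\|^2=2\int_0^A(U(t),u(t))\,dt\le1 .\tag{2.4}$$

We construct profiles backward in $k$. Start with the constant $l^t\equiv\min_X\varphi$, whose attached function is $\Lambda_{s+1}\equiv A\min_X\varphi$.

Suppose a profile with attached function $\Lambda_{k+1}$ is given. Put $K=\sqrt{\|c_k\|^2-\theta^2}\in[0,e\theta]$ and
$$\Phi(t)=(U(t),c_k)+t\|c_k\|^2 .$$
The function $\Phi$ is continuous, and $\Phi(A)=(K^2+\theta^2)/(2\theta)\ge K$. Let $t_0$ be the least $t\in[0,A]$ with $\Phi(t)\ge K$. Replace $l^t$ by $l_k$ on $[0,t_0)$.

For $t\ge t_0$ condition (2.3) is unaffected. If $t_0>0$, then $\Phi(t_0)=K$. For $t<t_0$ the new function $\tilde U(t)=U(t_0)+(t_0-t)c_k$ therefore satisfies
$$(\tilde U(t),c_k)=K-t(K^2+\theta^2)\le M(t).$$
So we again have a profile. Its attached function $\Lambda_k$ satisfies
$$(\nabla\Lambda_k,c_k)=\Phi(t_0)\ge K,\qquad \Lambda_k(z_k)\ge\Lambda_{k+1}(z_k)-Ar_k .$$
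Applying (2.4) to $\Lambda_{k+1}$, we obtain
$$\Lambda_k(y_k)\ge\Lambda_k(z_k)+\lambda_kK\ge\Lambda_{k+1}(y_{k+1})-\|y_{k+1}-z_k\|-Ar_k+\lambda_kK .$$
Sum over $k$ and use $\Lambda_1(y_1)\le A\varphi(y_1)$. ∎

## 3. Methods Whose Cost Does Not Depend on the Dimension

Both methods below start at a point $y_1\in P(0)$. At $y_k$ they choose a number $\lambda_k$ and a vector $c_k$ of the kind allowed in Lemma 1, and compute
$$z_k=y_k-\lambda_kc_k,\qquad y_{k+1}\in P(z_k).$$
They continue if
$$\|y_{k+1}-z_k\|^2\le\lambda_k^2(\|c_k\|^2-\epsilon^2+5\eta).\tag{3.1}$$
Otherwise they return $y_k$, which is then an $(\epsilon,\delta)$-solution by Lemma 1. Since $\|y_{k+1}-z_k\|\le\|y_k-z_k\|\le\lambda_k$, we always have
$$\|y_{k+1}-y_k\|\le2\lambda_k.\tag{3.2}$$

The first method uses the directions of [1, Section 3]. Quotients with denominator $L=0$ are read as $+\infty$.

**Method 1** (for $\epsilon>\theta$). Put
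$$\eta=\frac{\epsilon^2-\theta^2}{25},\qquad J=\lceil\eta^{-2}\rceil,\qquad s=\lceil3\eta^{-J}\rceil,\qquad \lambda=\min\Big\{\delta,\frac{\eta^J}{2Ls^2}\Big\}.$$
For $j=0,\dots,J$, let $c^j$ be the shortest vector in the convex hull of
$$\{\nabla f_i(y_k)\mid i\in R(y_k,2\eta^j\lambda)\}.$$
The hulls decrease with $j$, so $\|c^0\|\le\dots\le\|c^J\|\le1$. We can therefore choose $j<J$ with $\|c^{j+1}\|^2-\|c^j\|^2\le\eta^2$. Set $\lambda_k=\eta^j\lambda$ and $c_k=c^{j+1}$.

**Theorem 1.** *If (1.1) holds and $\epsilon>\theta$, Method 1 returns an $(\epsilon,\delta)$-solution after at most $C(\epsilon)(1+L+\delta^{-1})$ projections. The constant $C(\epsilon)$ does not depend on $n$ or $N$.*

*Proof.* We first estimate $\varphi(z_k)$. Every vector $a$ in the $j$-th hull satisfies $(a,c^j)\ge\|c^j\|^2$. Taking $a=c_k$ gives $\|c_k-c^j\|\le\eta$. Hence
$$(\nabla f_i(y_k),c_k)\ge\|c^j\|^2-\eta\ge\|c_k\|^2-2\eta\qquad(i\in R(y_k,2\lambda_k)).$$
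For all other $i$ we have $f_i(z_k)\le f_i(y_k)+\lambda_k\le\varphi(y_k)-\lambda_k$. Since $L\lambda_k\le\eta$, it follows that
$$\varphi(z_k)\le\varphi(y_k)-\lambda_k\|c_k\|^2+3\eta\lambda_k .\tag{3.3}$$

Suppose (3.1) holds at $s$ consecutive steps, which we number $1,\dots,s$. Let $X$ be as in Lemma 2, and put
$$l_k(x)=\varphi(y_k)-3\eta\lambda_k+(c_k,x-y_k).$$
The vector $c_k$ is the gradient at $y_k$ of a convex combination $f\le\varphi$ with $f(y_k)\ge\varphi(y_k)-2\eta\lambda_k$. By (3.2), all points of $X$ are within $2s\lambda$ of $y_k$. On $X$, the error of the linearization of $f$ at $y_k$ is thus at most
$$2Ls^2\lambda^2\le\eta^J\lambda\le\eta\lambda_k .$$
Therefore $l_k\le\varphi$ on $X$. By (3.3), we may take $r_k=6\eta\lambda_k$.

Since $\epsilon^2-5\eta=\theta^2+20\eta$, inequality (3.1) implies $\|c_k\|>\theta$. With $K=\sqrt{\|c_k\|^2-\theta^2}\le1$, it also gives
$$\|y_{k+1}-z_k\|\le\lambda_k\sqrt{K^2-20\eta}\le\lambda_k(K-10\eta).$$
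Apply Lemma 2 and use $1/(2\theta)<3/2$. We find
$$\tfrac32\big[\varphi(y_1)-\min_X\varphi\big]\ge(10-9)\eta\sum_{k=1}^s\lambda_k\ge s\eta^J\lambda\ge3\lambda .$$
Thus $\varphi(z_k)\le\varphi(y_1)-2\lambda$ for some $k\le s$, and then $\varphi(y_k)\le\varphi(y_1)-\lambda$.

So within $s$ steps of any iterate, the method either stops or reaches an iterate at which $\varphi$ is smaller by at least $\lambda$. The oscillation of $\varphi$ on $\Omega$ is at most 2. Hence there are at most $s(1+2/\lambda)$ steps. ∎

For two functions a simpler rule reaches a smaller tolerance.

**Method 2** (for $N=2$ and $\epsilon>1/3$). Fix $\eta>0$ so small that $\epsilon_1=\sqrt{\epsilon^2-5\eta}$ satisfies $3(\epsilon_1-\eta)>1$. Put $\lambda=\min\{\delta,\eta/L\}$.

- If $|f_1(y_k)-f_2(y_k)|\le4\eta\lambda$, take $f=(f_1+f_2)/2$ and $\lambda_k=\lambda$.
- Otherwise take for $f$ the function that is larger at $y_k$, and $\lambda_k=\eta\lambda$.

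In both cases set $c_k=\nabla f(y_k)$.

**Theorem 2.** *If (1.1) holds, $N=2$ and $\epsilon>1/3$, Method 2 returns an $(\epsilon,\delta)$-solution after at most $C(\epsilon)(1+L+\delta^{-1})$ projections, where $C(\epsilon)$ does not depend on $n$.*

*Proof.* Suppose (3.1) holds, and put $d=y_{k+1}-y_k$. Expanding the square gives
$$\|d\|\ge-(c_k,d)\ge\frac{\|d\|^2+\lambda_k^2\epsilon_1^2}{2\lambda_k}\ge\epsilon_1\|d\| .$$
In particular $\|d\|\ge\eta\lambda\epsilon_1^2/2$. By (3.2) we have $L\|d\|/2\le\eta$, so
$$f(y_{k+1})-f(y_k)\le-(\epsilon_1-\eta)\|d\| .$$

Consider $W=3\max\{f_1,f_2\}+\min\{f_1,f_2\}$. In the first case of the method, $W=2(3f-\min\{f_1,f_2\})$ identically. In the second case, (3.2) shows that the order of $f_1$ and $f_2$ is preserved by the step, so $W=3f+\min\{f_1,f_2\}$ at both points. The minimum is 1-Lipschitz, and therefore in either case
$$W(y_{k+1})-W(y_k)\le-[3(\epsilon_1-\eta)-1]\,\|d\| .$$
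The oscillation of $W$ on $\Omega$ is at most 8, which bounds the number of steps. ∎

*Remark 1.* For $N=1$ the same argument, with $W=f$, works for every $\epsilon>0$. This is the known case of projected gradient descent.

## 4. Construction of Descent Paths

We shall construct a set $S$ and, from each of its points, a path along which $\varphi$ decreases at a rate greater than $\epsilon$. The paths leave $S$ in a hidden direction. A query nearly orthogonal to that direction will be closer to $S$ than to the hidden parts of the paths.

Fix $m\ge2$ and $\epsilon<\theta_m$. Choose $\eta\in(0,1/3)$ such that
$$\epsilon'\equiv\theta_m(1+\eta)^{-2}>\epsilon .$$
In Sections 4 and 5, "constant" means a positive number depending only on $m$ and $\eta$.

Put $a_j=\theta_m\big(m/(m-1)\big)^{j-1/2}$ for $0\le j\le m$. For $1\le j\le m$ define
$$\sigma_j=a_j+a_{j-1},\qquad \nu_1=\sqrt{\frac m{2m-1}},\qquad \nu_j=\frac1{\sqrt{2m-1}}\ \ (j\ge2),\qquad q_j=\sigma_j\nu_j .$$
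Then $\sigma_1<\dots<\sigma_m$, and direct substitution gives
$$\begin{aligned}\nu_1q_1&=a_1,& q_1^2&=a_1^2+\theta_m^2,\\ \nu_jq_j&=a_j-a_{j-1},& q_j^2&=a_j^2-a_{j-1}^2\qquad(j\ge2).\end{aligned}\tag{4.1}$$
Moreover $\sum\nu_j^2=1$ and $\sum q_j^2=a_m^2+\theta_m^2=1$.

For a set $I\subset\{1,\dots,m\}$ containing 1, put
$$K_I=\sum_{j\in I}\nu_jq_j,\qquad D_I=\sum_{j\in I}q_j^2-K_I^2,\qquad \beta_I=\Big(\sum_{j\notin I}\nu_j^2\Big)^{1/2}.$$

**Lemma 3.** *For every such $I$ we have $\theta_m^2\le D_I\le1$.*

*Proof.* The upper bound is clear, and $D_{\{1\}}=\theta_m^2$. Add the other elements of $I$ in increasing order. By (4.1), just before $j$ is added the sum $K$ is at most $a_{j-1}$, and it then grows by $a_j-a_{j-1}$. So $K^2$ grows by at most $a_j^2-a_{j-1}^2=q_j^2$, and $D$ does not decrease. ∎

Write $x=(\xi,v)$ with $\xi\in E_m$ and $v\in E_{n-m}$. The objective is
$$\varphi(x)=q_1\xi_1+\sum_{j=2}^mq_j|\xi_j|.\tag{4.2}$$
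It is the maximum of $2^{m-1}$ linear functions with unit gradients. Define also
$$V(\xi)=\nu_1\xi_1+\sum_{j=2}^m\nu_j|\xi_j|,\qquad H_j(\xi)=\frac{|\xi_j|}{\nu_j}-\frac{\xi_1}{\nu_1}\quad(j\ge2),$$
$$S=\{(\xi,v)\mid \|v\|\le V(\xi)\le B,\ \ H_j(\xi)\le B\ \ (2\le j\le m)\}.$$
The constant $B$ will be chosen in Lemma 5. We have
$$-\frac{\xi_1}{\nu_1}=\sum_{j\ge2}\nu_j^2H_j(\xi)-V(\xi),\qquad \sum_{j\ge2}\nu_j^2<\frac12.\tag{4.3}$$
Hence on $S$ we have $-\xi_1/\nu_1\le B/2$, and also $\nu_1\xi_1\le V\le B$. It follows that $S$ is compact and lies in a ball whose radius does not depend on $n$.

Let $\omega(h)$, $h\ge0$, be a continuous, piecewise smooth curve of unit vectors in $E_{n-m}$ such that
$$\Big\|\frac d{dh}\big(h\,\omega(h)\big)\Big\|\le1+\eta .\tag{4.4}$$
From each point $x(0)\in S$ we define a path $x(t)=(\xi(t),v(t))$, $t\ge0$.

*The component $\xi$.* Let $I=I(t)=\{1\}\cup\{j\mid\xi_j(t)\ne0\}$, and put
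$$\dot\xi_1=K_I\nu_1-q_1,\qquad \frac d{dt}|\xi_j|=K_I\nu_j-q_j\quad(j\in I,\ j\ge2).$$
A coordinate $\xi_j$ with $j\ge2$ that vanishes remains zero afterward. Thus $\xi(t)$ is polygonal with at most $m$ pieces. Along it,
$$\dot\varphi=-D_I,\qquad \dot V=-K_I\beta_I^2,\qquad \dot H_j=\sigma_1-\sigma_j<0\quad(j\in I,\ j\ge2).\tag{4.5}$$

While $I=\{1,\dots,m\}$, the number $|\xi_m|$ decreases at the rate $\nu_ma_{m-1}$. So eventually $\beta_I>0$, and $V\to-\infty$. Let $t_0\ge0$ be the last time at which $V=0$. For $t>t_0$ we have $\beta_I>0$.

*The component $v$.* On $[0,t_0]$ put $h(t)=0$ and
$$v(t)=v(0)\,V(\xi(t))/V(\xi(0)),$$
with $v(t)=0$ if $V(\xi(0))=0$. For $t>t_0$ put
$$\dot h=(1+\eta)K_I\beta_I,\qquad v(t)=h(t)\,\omega(h(t)).$$
The functions $\xi(t)$ and $h(t)$ do not depend on $\omega$.

**Lemma 4.** *Each path stays in a closed convex set on which $\varphi$ is linear. Except at finitely many times,*
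$$\|\dot x\|\le2,\qquad \dot h\le 2,\qquad \dot\varphi\le-\theta_m^2,\qquad \dot\varphi\le-\epsilon'\|\dot x\| .$$

*Proof.* None of $\xi_2,\dots,\xi_m$ changes sign, which gives the first assertion. The bound on $\dot h$ follows from $K_I\le1$ and $\beta_I\le1$.

Before $t_0$ we have $\|\dot v\|\le|\dot V|\le K_I\beta_I$. After $t_0$, (4.4) gives $\|\dot v\|\le(1+\eta)^2K_I\beta_I$. Also
$$\|\dot\xi\|^2=\sum_{j\in I}(K_I\nu_j-q_j)^2=D_I-K_I^2\beta_I^2 .$$
Hence $\|\dot x\|\le(1+\eta)^2\sqrt{D_I}$. Now use (4.5) and Lemma 3. ∎

**Lemma 5.** *There are constants $B$ and $\alpha\le1/4$ with the following properties.*

(a) *The parts of the paths with $h\le1$ lie in a ball of constant radius about the origin.*

(b) *If $h=h(t)\in(0,1]$, there is $\zeta\in E_m$ with $\|\zeta\|\le h$ such that $S$ contains the balls of radius $4\alpha h$ about both points $(\xi(t)\pm\zeta,0)$.*

*Proof.* Let $t\le t_0$ and $u=-\xi_1/\nu_1$. For $j\in I\setminus\{1\}$ we have $H_j\le B$ by (4.5), and for $j\notin I$ we have $H_j=u$. By (4.3), $u\le\frac12\max\{B,u\}$, so $u\le B/2$. Thus $x(t)\in S$ for $t\le t_0$.

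For $t>t_0$, the time $t-t_0$ lies between two constant multiples of $h$, because there are only finitely many sets $I$. Together with the bound on the speed, this proves (a) once $B$ is fixed.

Define $\zeta$ by $\zeta(t_0)=0$ and
$$\dot\zeta_j=(1+\eta)K_I\nu_j\quad(j\notin I),\qquad \dot\zeta_j=0\quad(j\in I).$$
Then $\|\dot\zeta\|=\dot h$, so $\|\zeta\|\le h$. The vector $\zeta$ is nonnegative and is supported on coordinates $j\ge2$ at which $\xi_j=0$. Consequently
$$V(\xi\pm\zeta)=V(\xi)+\sum_j\nu_j\zeta_j .$$
This quantity vanishes at $t_0$ and has derivative $\eta K_I\beta_I^2$. So there are constants $C_1,C_2$, independent of $B$, such that
$$\begin{aligned}&C_1h\le V(\xi\pm\zeta)\le C_2h,\\ &H_j(\xi\pm\zeta)=H_j(\xi)\le B-(\sigma_2-\sigma_1)(t-t_0)\le B-C_1h&&(j\in I,\ j\ge2),\\ &H_j(\xi\pm\zeta)=\zeta_j/\nu_j-\xi_1/\nu_1\le B/2+C_2h&&(j\notin I).\end{aligned}$$
Take $B=2(C_1+C_2)$. Every inequality defining $S$ then holds at $(\xi\pm\zeta,0)$ with slack at least $C_1h$. The functions in these inequalities have Lipschitz constants depending only on $m$. This proves (b). ∎

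## 5. The Lower Bound

**Theorem 3.** *Let $m\ge2$ and $\epsilon<\theta_m$, and let $\varphi$ be the maximum (4.2) of $2^{m-1}$ linear functions. There are positive numbers $\delta,\kappa,n_0$, depending only on $m$ and $\epsilon$, with the following property. For every $n\ge n_0$ and every randomized method making at most $e^{\kappa n}$ line queries, there is a nonempty compact set $\Omega$ in the unit ball of $E_n$ on which the method returns an $(\epsilon,\delta)$-solution with probability at most $e^{-\kappa n}$.*

*One can take $\Omega=\{x\mid G(x)\le0\}$, where $G$ is continuously differentiable and $\nabla G\ne0$ wherever $G=0$.*

The idea of hiding a descent channel in a random direction comes from [5]. The use of random vectors revealed one at a time is standard; see, for example, [8]. Lemma 5 is what makes these devices effective against a global oracle.

*Proof.* Let $T$ be the number of queries. We build a random set in a ball of constant radius and rescale it at the end.

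*Step 1. The hidden direction.* Let $n'=\lfloor(n-m)/2\rfloor\ge2$, and choose two disjoint blocks of $n'$ coordinates in $E_{n-m}$. Let $\omega_1,\dots,\omega_{T+2}$ be independent random vectors. The vector $\omega_k$ has independent, equally likely entries $\pm1/\sqrt{n'}$ in the first block for odd $k$ and in the second for even $k$. Its other entries are zero. Thus consecutive vectors are orthonormal.

Put $h_k=\exp[-(T+2-k)\pi/(2\eta)]$, so that $h_{T+2}=1$. Define
$$\omega(h)=\omega_k\cos\Big(\eta\ln\frac h{h_k}\Big)+\omega_{k+1}\sin\Big(\eta\ln\frac h{h_k}\Big)\qquad(h_k\le h\le h_{k+1}).$$
Set $\omega(h)=\omega_1$ for $h\le h_1$ and $\omega(h)=\omega_{T+2}$ for $h\ge1$. The derivative of $h\,\omega(h)$ has norm at most $\sqrt{1+\eta^2}$, so (4.4) holds. There are only finitely many possible curves $\omega$.

*Step 2. The set $\Omega$.* Put $\rho=\alpha h_1/4$ and fix a finite $\rho$-net in $S$. Let $x^p(t)$ be the paths issuing from its points, and let $h^p(t)$ be the corresponding functions $h$. Define $t^p$ by $h^p(t^p)=1$; then $t^p\ge1/2$.

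Choose a smooth probability density $\chi$ supported in $[0,\rho/2]$, and put
$$\gamma^p(t)=\int_0^{\rho/2}x^p(t-s)\chi(s)\,ds+(0,b^p),\qquad t\ge\rho/2.$$
Here the $b^p\in E_{n-m}$ are shifts of norm at most $\rho$. By Lemma 4, $\gamma^p$ stays in a convex set on which $\varphi$ is linear. Averaging the inequalities of that lemma gives
$$\frac d{dt}\varphi(\gamma^p(t))\le-\theta_m^2,\qquad \frac d{dt}\varphi(\gamma^p(t))\le-\epsilon'\|\dot\gamma^p(t)\| .\tag{5.1}$$
In particular, each arc $\gamma^p([\rho/2,t^p])$ is smooth, regular and without self-intersections.

Two arcs can meet only if the difference of their shifts belongs to the image of a certain smooth map of two variables into $E_{n-m}$. This image has measure zero. We may therefore fix the shifts so that the arcs are pairwise disjoint for every possible $\omega$.

Let $\Omega$ be the union of the closed balls of radius $\tau$ about the points $\gamma^p(t)$, $\rho/2\le t\le t^p$. The number $\tau\in(0,\rho]$ will be taken small and the same for all $\omega$. By the bound on the speed:

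(i) the ball about $\gamma^p(t)$ lies within $3\rho$ of $x^p(t)$;

(ii) each point of $S$ lies within $3\rho$ of some $\gamma^p(\rho/2)$.

A finite disjoint union of compact smooth embedded arcs has a neighborhood in which nearest points are unique. There the squared distance to the arcs is continuously differentiable, with nonzero gradient off the arcs [9, Theorem 4.8]. For small $\tau$, truncating this function smoothly above the level $2\tau^2$ and subtracting $\tau^2$ gives the required $G$.

*Step 3. The $\epsilon$-stationary points.* For each $i$ and $p$, consider the compact set of times $t\in[\rho/2,t^p]$ at which
$$(\nabla f_i,\dot\gamma^p(t))\ge-\epsilon\|\dot\gamma^p(t)\| .$$
By (1.2) and (5.1), $i\notin R(\gamma^p(t))$ at these times. By compactness, $\varphi-f_i$ is bounded away from zero at the corresponding points. For sufficiently small $\tau$ we therefore have
$$\varphi'(x;\dot\gamma^p(t))<-\epsilon\|\dot\gamma^p(t)\|\qquad\text{whenever }\|x-\gamma^p(t)\|\le\tau,\ \ \rho/2\le t\le t^p.$$

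If $t<t^p$, then $\dot\gamma^p(t)$ is admissible at such an $x$, since $x+\gamma^p(t+s)-\gamma^p(t)\in\Omega$ for small $s>0$. So every $\epsilon$-stationary point lies in a ball about an endpoint $\gamma^p(t^p)$. By (i), its component $v$ satisfies
$$\|v-\omega_{T+2}\|\le3\rho\le3/16.\tag{5.2}$$

*Step 4. What a query reveals.* For $1\le k\le T$, let $\Omega_k$ be the union of those balls for which $h^p(t)\le h_{k+1}$. This compact set is determined by $\omega_1,\dots,\omega_{k+1}$. It contains all the points $\gamma^p(\rho/2)$, because $h^p(\rho/2)\le\rho<h_1$.

Suppose $z=(z',z'')\in E_m\times E_{n-m}$ satisfies
$$(z'',\omega(h))\le\alpha\|z''\|\qquad\text{for all }h\ge h_{k+1}.\tag{5.3}$$
We claim that $\Omega$ and $\Omega_k$ give the same answer at $z$.

Take a point $x=x^p(t)=(\xi,h\,\omega(h))$ with $h_{k+1}<h\le1$, and put
$$D=\big(\|z-(\xi,0)\|^2+h^2\big)^{1/2}\ge h .$$
By (5.3), $\|z-x\|^2=D^2-2h(z'',\omega(h))\ge D^2-2\alpha hD$. Hence $\|z-x\|\ge D-2\alpha h$. By (i), every point of the ball about $\gamma^p(t)$ is at distance at least $D-2\alpha h-3\rho$ from $z$.

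Now take $\zeta$ from Lemma 5. The mean of the squared distances from $z$ to the two points $(\xi\pm\zeta,0)$ is
$$\|z-(\xi,0)\|^2+\|\zeta\|^2\le D^2 .$$
So one of these points is within $D$ of $z$. Since $4\alpha h\le D$, Lemma 5 and (ii) give
$$\operatorname{dist}(z,\Omega_k)\le\operatorname{dist}(z,S)+3\rho\le D-4\alpha h+3\rho .$$

The two estimates differ by $2\alpha h-6\rho\ge2\rho$. Thus $\Omega$ and $\Omega_k$ coincide in the open ball about $z$ of radius $\operatorname{dist}(z,\Omega_k)+2\rho$. They have the same nearest points and the same germs at those points, as claimed.

*Step 5. The probability of success.* Fix a deterministic method. Consider an auxiliary run in which query $k$ is answered from $\Omega_k$. In this run the $k$-th line depends only on $\omega_1,\dots,\omega_k$. The output depends only on $\omega_1,\dots,\omega_{T+1}$; choose a line through it and call this line number $T+1$.

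The components $z''$ of the points on line $k$ lie in a two-dimensional subspace. Choose an orthonormal basis of it as a function of the line. If $u$ is one of the two basis vectors and $j>k$, then $\omega_j$ is independent of $u$. Hoeffding's inequality gives
$$\Pr\{|(u,\omega_j)|>\alpha/2\}\le2\exp(-n'\alpha^2/8).$$
Hence, except with probability at most
$$2(T+2)^2\exp(-n'\alpha^2/8),\tag{5.4}$$
we have $|(z'',\omega_j)|\le\alpha\|z''\|/\sqrt2$ for all $k<j\le T+2$ and all $z$ on line $k$.

In that event (5.3) holds on line $k$ for every $k\le T$. By Step 4 and induction, the true run coincides with the auxiliary run. Its output $y=(y',y'')$ satisfies
$$\|y''-\omega_{T+2}\|^2\ge\|y''\|^2-2\alpha\|y''\|+1\ge1-\alpha^2\ge15/16 .$$
By (5.2), $y$ is at distance greater than $1/2$ from every $\epsilon$-stationary point.

By Lemma 5(a) and (i), $\Omega$ lies in a ball of constant radius $B_1$ about the origin. Since $\varphi$ is positively homogeneous, dividing the set by $B_1$ preserves $\epsilon$-stationarity. Take
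$$\delta=1/(2B_1),\qquad \kappa=\alpha^2/50,\qquad T=\lfloor e^{\kappa n}\rfloor .$$
For large $n$, (5.4) is at most $e^{-\kappa n}$. This bound holds for every deterministic method, and hence on average over $\omega$ for every randomized one. Some $\omega$ therefore gives the required set. ∎

## 6. The Threshold

Let $\epsilon_N$ be the infimum of the tolerances $\epsilon$ such that, for every $\delta$ and $L$, problems with $N$ functions satisfying (1.1) can be solved with a number of projections bounded independently of $n$.

**Theorem 4.** *We have $\epsilon_1=0$ and $\epsilon_2=1/3$. If $m\ge2$ and $N\ge2^{m-1}$, then $\theta_m\le\epsilon_N\le\theta$. In particular,*
$$\lim_{N\to\infty}\epsilon_N=\frac1{\sqrt{1+e^2}} .$$
*The same statements hold if line queries and randomized methods with success probability $1/2$ are allowed.*

*Proof.* The upper bounds are Remark 1 and Theorems 1 and 2. The lower bounds follow from Theorem 3, with functions repeated if $N>2^{m-1}$. ∎

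*Remark 2.* For $N=2$ the hard objective is simply $(x_1+\sqrt2\,|x_2|)/\sqrt3$. Since the objective is known, Theorem 3 covers every smoothing, proximal or splitting scheme whose access to $\Omega$ is by Euclidean projections.

*Remark 3.* The method of [1, Section 6] takes nearest points in slices of $\Omega$ within a cone about the chosen direction, so it is not literally a method of our class. Reading those cones as solid, its convergence statement [1, Theorem 5] needs a further hypothesis even for $N=1$.

Let $\Omega\subset E_3$ be the union of a large disk about the origin in the plane $x_3=0$ and the segment from the origin to $(0,0,-1)$. Let $\varphi=x_1^2+2x_2^2+x_3$. Started at $(2,1,0)$, that method is steepest descent with exact line search in the plane. Its iterates $3^{-k}(2,(-1)^k,0)$ tend to the origin, where $\psi=-1$. This is the type of failure studied by Levin, Kileel and Boumal [10].

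*Remark 4.* We have not determined $\epsilon_N$ for finite $N\ge3$, beyond the bounds of Theorem 4, nor the behavior at the thresholds themselves. The constant in Theorem 1 grows rapidly as $\epsilon\downarrow\theta$. The sets in Theorem 3 are disconnected and have no uniform bound on their curvature. The theorem makes no assertion about sets with such a bound, or about the weaker stationarity test in which $R(y)$ is replaced by $R(y,\tau)$ with $\tau>0$.
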